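# The Price of an Unknown Ergodicity Coefficient in Empirical Relative Value Iteration

Claude

*Autonomous unpublished manuscript*

***Abstract*— Empirical relative value iteration (ERVI) approximates the optimal value function of an average-cost Markov decision process (MDP) with $S$ states and $A$ actions from a number of noise samples that is polylogarithmic in $SA$. Its sample size, however, is set using the ergodicity coefficient $\alpha$. We study the cost of not knowing $\alpha$. Consider any algorithm that, like ERVI, sweeps through the state-action pairs in a fixed order. Require its output to be $\epsilon$-accurate in span whenever $\alpha<1$, where $S^{-1/2}\le\epsilon\le1$. Suppose that it stops within $N$ noise samples on all MDPs with $\alpha$ below a fixed positive constant, however small. We prove that, up to logarithmic factors, either $N\ge(S/\epsilon)^{2/3}$, or the number of sweeps times the number of memory bits is at least $SA/N^2$. We also give a stopping rule for ERVI that, for fixed $\alpha$, uses $\tilde O((S/\epsilon)^{2/3})$ samples, $O(S)$ stored numbers and $\tilde O(1)$ sweeps. The exponent $2/3$ is therefore exact for algorithms with these resources when $A\ge(S/\epsilon)^{4/3}$.**

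## I. Introduction

Empirical dynamic programming replaces the expectation in a Bellman operator by a sample average [3]. Gupta, Jain and Glynn [1] carried this idea to average-cost MDPs. Their algorithm, ERVI, is attractive for large problems because it stores only a value function and needs few noise samples.

The guarantee in [1] assumes that the ergodicity coefficient $\alpha$, the largest total variation distance between two transition laws, is less than one. Unlike a discount factor, $\alpha$ is a property of the unknown kernel. A footnote in [1] observes that $\alpha$ is needed to run the projection step, and that it is easy to bound in special cases. Later work removed the projection [4], but the sample size needed for a given accuracy still depends on $\alpha$. It is natural to hope that ERVI could decide from its samples when to stop, at little extra cost.

Data-dependent stopping rules are known for discounted problems, where the contraction factor is given [5]. For average-cost problems, near-optimal policies can be learned without prior knowledge [6], [7], although such knowledge can lower the burn-in cost of regret minimization [8]. A small Bellman residual certifies a policy. It does not certify a relative value function, whose error can be $1/(1-\alpha)$ times larger. The minimax lower bound in [9] for span estimation has no polynomial dependence on $S$ per state-action pair. Estimating contraction coefficients directly, as in [10], involves learning transition laws in total variation.

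In this paper, we show that the hope fails, and we find the exact exponent of the loss. For fixed $\alpha$ and $\epsilon$ and sufficiently many actions, a sweeping algorithm with the memory of ERVI and polylogarithmically many sweeps needs $\tilde\Theta(S^{2/3})$ noise samples if it is not told a bound on $\alpha$. The lower bound is unconditional. It holds on MDPs for which exact relative value iteration converges in one step. We know of no earlier polynomial lower bound for this problem.

The exponent has a simple explanation. Hide a set of about $N$ states, each with one action that stays in the set and gains about $N^{-1/2}$ per step. Other actions enter the set with probability about $N/S$, so the set changes the value function by about $S/N^{3/2}$. We arrange that $N$ samples of a hidden action resemble those of an ordinary one. The set can then be found only by comparing hidden actions with each other, which takes memory.

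The proof combines moment matching from support-size estimation [12], [13] with Jayram's Hellinger inequality [15]. We also borrow from Lovett and Zhang [14] the idea of isolating planted items in intervals of unequal lengths. Streaming lower bounds for other planted structures appear in [16]. The exponent $2/3$ also occurs in closeness testing, which has been applied to the mixing of Markov chains [11].

## II. Average-cost MDPs and Sweep Algorithms: An Overview

### A. Preliminaries

Let $\mathcal S$ and $\mathcal A$ have sizes $S$ and $A$, and put $\mathcal K=\mathcal S\times\mathcal A$ and $K=SA$. Costs $c(s,a)\in[0,1]$ are known. A pair $r\in\mathcal K$ has an unknown transition law $p_r$, called its *row*. Define
$$\operatorname{ov}(p,q)=\sum_s\min\{p(s),q(s)\},\qquad \alpha=1-\min_{r,r'}\operatorname{ov}(p_r,p_{r'}).$$

*Assumption 1:* $\alpha<1$.

This implies that the MDP is unichain. Write $H=1/(1-\alpha)$, $\operatorname{span}(v)=\max v-\min v$, and
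$$Tv(s)=\min_a\{c(s,a)+p_{s,a}v\}.$$
There are a gain $g^\star$ and a function $v^\star$, unique up to a constant, with $Tv^\star=v^\star+g^\star$. Moreover [2, Prop. 6.6.1, Thm. 8.5.5],
$$\operatorname{span}(Tv-Tv')\le\alpha\operatorname{span}(v-v'),\qquad \min(Tv-v)\le g^\star\le\max(Tv-v).\tag{1}$$
The transition matrix $P_\pi$ of any policy contracts in the same way, and $\operatorname{span}(v^\star)\le H$.

As in [1], a *simulator* is a map $f$ such that $f(r,W)$ has law $p_r$ when $W$ is uniform on $[0,1]$. The same i.i.d. noise samples $W_1,W_2,\dots$ are used at all pairs. The simulator is *independent* if the variables $f(r,W)$, $r\in\mathcal K$, are independent. This is the usual generative model.

A batch of $n$ noise samples defines empirical rows $\hat p_r$ and an empirical operator $\hat T$. If $v$ is independent of the batch, Hoeffding's inequality gives
$$\mathbb P\{|\hat p_rv-p_rv|>\xi\operatorname{span}(v)\}\le2e^{-2n\xi^2}.\tag{2}$$

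### B. Algorithms That Decide When to Stop

Fix any ordering of $\mathcal K$. A *sweep algorithm* repeatedly visits all pairs in this order. At pair $r$, it may inspect any outcomes $f(r,W_i)$, including ones it has seen before, and perform any computation. It carries only its memory to the next pair. The costs, the current position, the sweep number and a read-only random string are available for free. After a sweep, it may stop and compute an output $\hat v$ from its memory.

The algorithm *stops within $(N,R,M)$* if it stops having used only $W_1,\dots,W_N$, at most $R\ge1$ sweeps and at most $M\ge1$ bits of memory. Each iteration of ERVI is one sweep. The model also covers arbitrary projections, step sizes, adaptive batch sizes and stopping rules.

The algorithm is *$(\epsilon,\delta)$-correct* if
$$\mathbb P\{\text{it stops and }\operatorname{span}(\hat v-v^\star)>\epsilon\}\le\delta$$
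for every MDP satisfying Assumption 1 and every simulator. It is given no bound on $\alpha$. Throughout, $\epsilon\in(0,1]$ and $\delta\in(0,1/4]$.

## III. Stopping Empirical Relative Value Iteration

Our main result is the following lower bound. Powers of two are assumed to avoid rounding.

*Theorem 1:* For every $\alpha_0\in(0,1)$, there are constants $C$ and $K_0$ with the following property. Let $S$ and $A$ be powers of two with $K\ge K_0$, let $S^{-1/2}\le\epsilon\le1$, and let
$$\log^3K\le N\le\frac{(S/\epsilon)^{2/3}}{\log^CK}.\tag{3}$$
Suppose that an $(\epsilon,1/4)$-correct sweep algorithm stops within $(N,R,M)$ with probability at least $3/4$ on every MDP with $\alpha\le\alpha_0$. Then
$$RM\ge\frac{SA}{N^2\log^CK}.$$
This remains true if both requirements are imposed only for independent simulators and costs in $\{0,1\}$.

The upper limit in (3) is sharp up to logarithmic factors. To show this, we add a certificate to ERVI. Every sweep below uses a fresh batch of $n$ samples, $s_0$ is a fixed state, and $C_0$ is a sufficiently large absolute constant.

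---

**Algorithm 1** ERVI with a stopping rule

For $h=2,4,8,\dots$, set
$$\lambda=\Big\lceil C_0\log\frac{Kh}{\epsilon\delta}\Big\rceil,\quad L=2h\lambda,\quad n=\big\lceil10^6h^{10}\lambda^3\big(\epsilon^{-2}+(S/\epsilon)^{2/3}\big)\big\rceil,\quad \xi=\sqrt{\lambda/n}.$$

1) Starting from $0$, apply $L$ empirical operators, subtracting the minimum each time. Call the result $v$.
2) Compute $\hat Tv$, a minimizing policy $\pi$, and $\tau=\operatorname{span}(\hat Tv-v)+2\xi\operatorname{span}(v)$.
3) Draw $z$ uniformly from $\{1,\dots,B\}^{\mathcal S}$, where $B=\lceil4h/\delta\rceil$. Apply $L$ empirical transition matrices of $\pi$ to $z$. Write the result as $Fz$.
4) Push the point mass at $s_0$ through $L$ further empirical transition matrices of $\pi$. Call the resulting law $\rho$.
5) Compute $\omega=\min_r\operatorname{ov}(\rho,\hat p_r)$.
6) If $\operatorname{span}(Fz)\le\xi/S$ and $\omega>5L\xi+2L\tau/\epsilon$, stop and output $v$.

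---

*Theorem 2:* Algorithm 1 is $(\epsilon,\delta)$-correct. On any MDP satisfying Assumption 1, with any simulator, it stops with probability at least $1-\delta$ using
$$N=\tilde O\Big(H^{11}\big(\epsilon^{-2}+(S/\epsilon)^{2/3}\big)\Big),\qquad R=\tilde O(H).$$
It stores $O(S)$ numbers. If the costs are multiples of $2^{-b}$, then $M=\tilde O(S(H+b))$.

Here $\tilde O$ hides powers of $\log(KH/(\epsilon\delta))$. We have not optimized the power of $H$.

*Corollary 3:* Fix $\alpha_0\in(0,1)$. Let $S,A$ be powers of two, let $S^{-1/2}\le\epsilon\le1$, and let the costs have $O(\log K)$ bits. Consider $(\epsilon,1/4)$-correct sweep algorithms with $RM=\tilde O(S)$. The least $N$ that permits stopping with probability $3/4$ whenever $\alpha\le\alpha_0$ is
$$\tilde\Omega\big(\min\{\sqrt A,(S/\epsilon)^{2/3}\}\big)\quad\text{and}\quad\tilde O\big((S/\epsilon)^{2/3}\big).$$
The bounds match when $A\ge(S/\epsilon)^{4/3}$.

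*Proof:* Apply Theorem 1 with $\max\{N,\lceil\log^3K\rceil\}$ samples. For the upper bound, apply Theorem 2 and use $\epsilon^{-2}\le(S/\epsilon)^{2/3}$. ∎

If the bound $\alpha\le\alpha_0$ is given, Step 1 alone achieves accuracy $\epsilon$ with $\tilde O(\epsilon^{-2})$ samples; see (10) below. The polynomial loss is thus due to not knowing $\alpha$.

*Remark 1:* The special case mentioned in [1] is a single state that every row reaches with probability bounded below. That condition is easy to verify from samples. In our hard instances, every row instead dominates $1-\alpha_0$ times the uniform law. □

The next statement, proved in Appendix II, shows that the memory restriction in Theorem 1 is needed.

*Proposition 4:* There is an $(\epsilon,\delta)$-correct sweep algorithm that, for independent simulators, stops with probability at least $1-\delta$ using $N=\tilde O(H^5/\epsilon^2)$, $R=\tilde O(1)$ and $M=\tilde O(KN)$.

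We do not claim that this algorithm is computationally efficient. It shows that the bound on $RM$ in Theorem 1 is sharp up to logarithms for fixed $\epsilon$, independent simulators and a suitable polylogarithmic $N$.

## IV. Analysis of the Lower Bound

In this section, we prove Theorem 1. Choose an integer $m\ge2$ with $2\sum_{j\ge2}j^{2-2m}\le\alpha_0/2$, and take $C=4m+2$. Asymptotic notation refers to $K\to\infty$, which forces $N\to\infty$. Constants depend only on $\alpha_0$. Put
$$L=\lceil\log N\rceil,\qquad \gamma=(N\log N)^{-1/2},$$
and let $k$ be the power of two in $[20NL^{2m},40NL^{2m})$.

Suppose, for a contradiction, that $RM<K/(N^2\log^CK)$. Since (3) gives $N\le S/\log^CK$, we have
$$k=o(S),\qquad k^2RM\log K=o(K).\tag{4}$$

Split $\mathcal S$ into equal *classes* $\mathcal S_0,\mathcal S_1$, with uniform laws $U_0,U_1$. Let $U=(U_0+U_1)/2$. Every action in $\mathcal S_b$ costs $b$, so we regard $c$ as a function of the state.

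### A. Diffuse and Sparse Laws That Look Alike

For $1\le j\le L$, let $x_j=(j/L)^{2m}$ and $\ell_j=\prod_{i\ne j}x_i/(x_i-x_j)$. Lagrange interpolation gives
$$\psi(0)=\sum_j\ell_j\psi(x_j)\quad\text{for every polynomial }\psi\text{ of degree below }L.\tag{5}$$
The sign of $\ell_j$ is $(-1)^{j-1}$. We have $|i^{2m}-j^{2m}|\ge|i^2-j^2|\max\{i,j\}^{2m-2}$. For $j\ge2$, keeping the extra factor that this gives at $i=1$ yields
$$|\ell_j|\le j^{2-2m}\prod_{i\ne j}\frac{i^2}{|i^2-j^2|}=j^{2-2m}\frac{2(L!)^2}{(L-j)!(L+j)!}\le2j^{2-2m}.$$
Thus $\theta:=\sum_{j\text{ even}}|\ell_j|\le\alpha_0/2$, and $\sum_{j\text{ odd}}\ell_j=1+\theta$.

An *even list* contains, independently for each even $j$, a Poisson number of copies of the weight $x_j$, with mean $2N|\ell_j|/x_j$. An *odd list* is defined in the same way from the odd $j$. We condition an even list to have total weight at most $2\alpha_0N$. We condition an odd list to have total weight at least $3N/2$ and length at most $k/5$.

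The corresponding means are at most $\alpha_0N$, at least $2N$, and at most $3NL^{2m}$. All weights lie in $[0,1]$, so Chernoff's bound shows that each conditioning event has probability $1-e^{-\Omega(N)}$.

Attach a label $z_t\in\mathcal S_b$ to each weight $w_t$. An even list and an odd list then define, respectively,
$$p^b=\frac{2NU_b+\sum_tw_t\delta_{z_t}}{2N+\sum_tw_t},\qquad q^b=\frac{\sum_tw_t\delta_{z_t}}{\sum_tw_t}.$$
The first law dominates $(1-\alpha_0)U_b$. The second has at most $k/5$ atoms.

*Lemma 5:* Let the labels be i.i.d. with law $U_b$. Averaged over lists and labels, the laws of $N$ draws from $p^b$ and of $N$ draws from $q^b$ differ by $O(N^{-3})$ in total variation.

*Proof:* Let each entry emit a Poisson$(w_t)$ number of copies of its label. In the even case, also emit a Poisson$(2N)$ number of independent uniform labels. With probability $1-e^{-\Omega(N)}$, at least $N$ labels are emitted. After shuffling, the first $N$ are then i.i.d. from $p^b$ or $q^b$, given the labelled list. It therefore suffices to compare the emitted multisets. We may drop the conditioning of the lists at a further cost of $e^{-\Omega(N)}$.

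Call the copies emitted by one entry a group, and treat each additional uniform label as a group of size one. In both cases, groups have i.i.d. uniform labels, and the numbers of groups of sizes $i=1,2,\dots$ are independent Poisson variables. With $\varphi_i(x)=e^{-x}x^{i-1}/i!$, their means differ by
$$2N\Big(\varphi_i(0)-\sum_j\ell_j\varphi_i(x_j)\Big).$$
By (5), Taylor terms of degree below $L$ cancel. The absolute coefficients of $x^d$ in the $\varphi_i$ sum to at most $2^{d+1}/(d+1)!$, and $\sum_j|\ell_j|\le2$. The total variation distance is at most the sum of the absolute differences of the means, hence at most
$$4N\sum_{d\ge L}\frac{2^{d+1}}{(d+1)!}=O(N^{-3}).\qquad∎$$

### B. The Null and Planted MDPs

In the *null MDP*, each row is independently $(p^0+p^1)/2$, built from independent even lists and uniform labels. Every realization has $\alpha\le\alpha_0$. Every row has $p_rc=1/2$, so $v^\star=c$.

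For the *planted MDP*, divide the ordered set $\mathcal K$ into $k$ consecutive *blocks* of length $K/k$. Independently of the null rows, draw i.i.d. uniform *marks* $r_1,\dots,r_k\in\mathcal K$. Let $X$ be the set of their states.

Let $\mathcal G$ be the event that the marks are distinct and that, for every $i$ and $b$, at least $k/5$ marks outside the block of $r_i$ have class $b$. By (4) and Chernoff's bound,
$$\mathbb P(\mathcal G^c)\le k^2/K+2ke^{-\Omega(k)}=o(1).$$

On $\mathcal G$, form $q_i^b$ from an independent odd list. Label its entries with the states of the class-$b$ marks outside the block of $r_i$, in order of index. Replace the row of $r_i$ by
$$(1-N^{-4})\big[(\tfrac12+\gamma)q_i^0+(\tfrac12-\gamma)q_i^1\big]+N^{-4}U.$$
Off $\mathcal G$, change nothing. All rows have full support, so Assumption 1 always holds. Both MDPs use independent simulators.

*Lemma 6:* With probability $1-o(1)$, the planted MDP has $\operatorname{span}(v^\star-c)>2\epsilon$.

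*Proof:* Fix marks in $\mathcal G$ and an even list of an unmarked row. The variable $Z=\sum_tw_t\mathbb 1\{z_t\in X\}$ is a sum of independent terms in $[0,1]$, with mean at most $4Nk/S$. Hence $\mathbb Ee^Z\le e^{8Nk/S}$, and $Z\le8Nk/S+2\log K$ except with probability $K^{-2}$. With probability at least $1-2/K$, every unmarked row therefore satisfies
$$p_r(X)\le\beta:=\frac{6k}S+\frac{\log K}N.$$

Put $u=v^\star-c$ and $D=\operatorname{span}(u)$. The optimality equation reads
$$u(s)+g^\star=\min_ap_{s,a}(c+u).$$
At a maximizer of $u$ over $X$, a marked action gives
$$g^\star\le\tfrac12-\tfrac\gamma2+N^{-4}D.$$
At a minimizer of $u$ over the nonempty set $\mathcal S\setminus X$, all actions are unmarked, so $g^\star\ge\frac12-\beta D$. Thus $D\ge\gamma/(2\beta+2N^{-4})$.

Finally, $\epsilon(\beta+N^{-4})/\gamma=o(1)$. Indeed, the upper bound in (3) gives $\epsilon k\sqrt{N\log N}/S=o(1)$, and the lower bound gives $\log K\sqrt{(\log N)/N}=o(1)$. ∎

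Let $Y_r\in\mathcal S^N$ be the $N$ outcomes at $r$. After averaging over the null MDP, the $Y_r$ are i.i.d. with a law $Q$ of full support. In the planted MDP, given the marks, the unmarked $Y_r$ still have this joint law and are independent of the marked ones.

Let $\mathcal F_i$ record $r_i$ and the indices and positions of the other marks in its block.

*Lemma 7:* For every $\mathcal F_i$-measurable choice of a function $\phi:\mathcal S^N\to[0,2]$,
$$\mathbb E\big[\mathbb 1_{\mathcal G}\,\phi(Y_{r_i})\mid\mathcal F_i\big]=O\Big(\int\phi\,dQ+N^{-3}\Big).$$

*Proof:* Condition also on the classes of the marks outside the block. We may replace $\mathcal G$ by the larger event that enough labels are available for row $i$, using the same recipe for that row. This event is determined by the conditioning.

The outside marks are conditionally independent. One of class $b$ is uniform on at least $K/2-K/k$ of the $K/2$ pairs of that class. The joint law of the labels is therefore at most $(1-2/k)^{-k}=O(1)$ times that of independent uniform labels. We may thus pass to uniform labels. Removing the term $N^{-4}U$ from the row costs at most $N^{-3}$ in total variation.

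The outcomes can now be generated from $N$ class bits and two strings of $N$ draws, one string for each class. Let $\Sigma$ be the number of bits of class $0$ minus the number of class $1$. The likelihood ratio of these bits to fair bits is at most $e^{2\gamma\Sigma}$. By Hoeffding's inequality, $\Sigma\le2\gamma N+3\sqrt{N\log N}$ except with probability $N^{-4}$, and then the ratio is at most $e^7$. We may thus pass to fair bits. Applying Lemma 5 to the two strings produces $Q$. ∎

### C. What a Sweep Algorithm Can Detect

For laws on a finite set, write $\Delta(P,P')=\|\sqrt P-\sqrt{P'}\|_2^2\in[0,2]$. This quantity is at least the squared total variation distance and at most the relative entropy. It does not increase when a function is applied to the random variable. The following inequality is due to Jayram [15]; Appendix I contains a proof.

*Lemma 8:* Let $k$ be a power of two, and write $[k]=\{1,\dots,k\}$. Let $(P_I)_{I\subseteq[k]}$ be probability laws with $P_IP_{I'}=P_{I\cup I'}P_\emptyset$ pointwise for disjoint $I,I'$. Then
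$$\Delta(P_{[k]},P_\emptyset)\le4\sum_i\Delta(P_{\{i\}},P_\emptyset).$$

*Proof of Theorem 1:* Turn the algorithm into a test that accepts if it stops within $(N,R,M)$ and $\operatorname{span}(\hat v-c)\le\epsilon$. The test uses $R$ sweeps and $M+2$ bits. It accepts the null MDP with probability at least $1/2$. By correctness and Lemma 6, it accepts the planted MDP with probability at most $1/4+o(1)$. Fix its random string so that these probabilities differ by at least $1/5$.

*Isolating the marks.* Fix marks in $\mathcal G$ and values $y_i$ of $Y_{r_i}$. Let $J_i$ be the largest dyadic interval that lies in the block of $r_i$, contains $r_i$ and contains no other mark. Dyadic intervals are nested or disjoint, so the $J_i$ are disjoint.

Let $\Pi$ record the memory on entering and leaving every $J_i$ in every sweep, together with the verdict. Let $P_I$ be its law when $Y_{r_i}=y_i$ for $i\in I$ and all other $Y_r$ are i.i.d. with law $Q$.

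A given value of $\Pi$ occurs exactly when every segment of the run transforms its recorded initial memory into its recorded final memory. Each segment reads data from a single $J_i$, or from outside all of them. Consequently,
$$P_I(t)=a(t)\prod_{i\in I}a_i'(t)\prod_{i\notin I}a_i(t)$$
for nonnegative functions $a,a_i,a_i'$. The hypothesis of Lemma 8 follows.

*Information about one row.* For an interval $J$, let $Z_J$ consist of all data outside $J$ and the $R$ memory states on leaving $J$. Under the null law, define for $r\in J$
$$\phi_{J,r}(y)=\Delta\big(\operatorname{law}(Z_J\mid Y_r=y),\operatorname{law}(Z_J)\big).$$
Since $\Pi$ is a function of $Z_{J_i}$,
$$\Delta(P_{\{i\}},P_\emptyset)\le\phi_{J_i,r_i}(y_i).\tag{6}$$
Let $\mathsf I$ denote mutual information. Independence of the $Y_r$ gives
$$\sum_{r\in J}\int\phi_{J,r}\,dQ\le\sum_{r\in J}\mathsf I(Y_r;Z_J)\le\mathsf I\big((Y_r)_{r\in J};Z_J\big)\le R(M+2).\tag{7}$$

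*Averaging.* The pair $(J_i,r_i)$ is $\mathcal F_i$-measurable. If another mark coincides with $r_i$, set $\phi_{J_i,r_i}=0$. For a dyadic interval $J$ inside a block and $r\in J$,
$$\mathbb P\{r_i=r,\ J_i=J\}\le\frac1K\cdot\frac{k|J|}K.$$
Indeed, the second factor is one if $J$ is a block. Otherwise, the sibling of $J$ must contain another mark.

At each dyadic level, the interval lengths sum to $K$. Thus (7) gives
$$\mathbb E\int\phi_{J_i,r_i}\,dQ=O\Big(\frac{kRM\log K}K\Big).$$
Combining this with (6) and Lemmas 7 and 8, and then using (4), we obtain
$$\mathbb E\big[\mathbb 1_{\mathcal G}\,\Delta(P_{[k]},P_\emptyset)\big]=O\Big(\frac{k^2RM\log K}K+\frac k{N^3}\Big)=o(1).$$
The two acceptance probabilities differ by at most $\mathbb P(\mathcal G^c)$ plus the square root of this expectation. That is $o(1)$, a contradiction. ∎

## V. Analysis of the Stopping Rule

We now prove Theorem 2. We take $C_0$ large enough that $e^\lambda$ exceeds the finitely many fixed polynomials in $K,h,\lambda,1/\epsilon,1/\delta$ that arise below.

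### A. Validity of the Certificate

*Lemma 9:* On every MDP satisfying Assumption 1, stage $h$ returns an output with error greater than $\epsilon$ with probability at most $\delta/h$.

*Proof:* By (2), except with probability $2Ke^{-2\lambda}$, all estimates in Step 2 have error at most $\xi\operatorname{span}(v)$. Then (1) and the definition of $\tau$ imply
$$g^\star-\tau\le Tv-v\le c_\pi+P_\pi v-v\le g^\star+\tau.$$
Put $u=v^\star-v$, and let $\pi^\star$ be a minimizing policy in $Tv^\star$. Comparison with the optimality equation gives
$$P_{\pi^\star}u-\tau\le u\le P_\pi u+\tau.$$

Let $D=\operatorname{span}(u)$ and $w=\max u-u$. Choose states with $w(s_1)=0$ and $w(s_2)=D$, and set $r=(s_2,\pi^\star(s_2))$. Then
$$P_\pi^Lw(s_1)\le L\tau,\qquad p_r(D-w)\le\tau.\tag{8}$$

Condition on Steps 1 and 2. Apply (2) to the functions $P_\pi^iw$, $0\le i<L$, in all rows and all batches of Steps 3–5. Except with probability $O(KL^2e^{-2\lambda})$, every error is at most $\xi D$. The identity
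$$\hat P_1\cdots\hat P_L-P_\pi^L=\sum_{t=1}^L\hat P_1\cdots\hat P_{t-1}(\hat P_t-P_\pi)P_\pi^{L-t}$$
then gives
$$\|Fw-P_\pi^Lw\|_\infty\le L\xi D,\qquad|\rho w-P_\pi^Lw(s_0)|\le L\xi D.\tag{9}$$

The vector $d=F(s_0,\cdot)-F(s_1,\cdot)$ is independent of $z$. Condition on all coordinates of $z$ except one at which $|d|$ is largest. At most one value of that coordinate gives $|dz|<\|d\|_\infty/2$. Except with probability $1/B$, passing the first test in Step 6 therefore implies $\|d\|_1\le2\xi$. Since $d$ sums to zero, $|dw|\le\xi D$.

Together with (8) and (9), this yields
$$\rho w\le L\tau+(3L+1)\xi D,\qquad \hat p_r(D-w)\le\tau+\xi D.$$
Since $0\le w\le D$,
$$\omega D\le\operatorname{ov}(\rho,\hat p_r)D\le\rho w+\hat p_r(D-w)\le2L\tau+5L\xi D.$$
The second test in Step 6 now forces $D\le\epsilon$. The exceptional probabilities sum to at most $\delta/h$. ∎

### B. Termination

The following estimate is proved in Appendix I.

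*Lemma 10:* Suppose that $\operatorname{ov}(p,q)\ge1/h$ with $h\ge1$. Let $\hat p,\hat q$ be independent empirical laws of $n$ samples each. With probability at least $1-e^{-n\xi^2}$,
$$\operatorname{ov}(\hat p,\hat q)\ge\frac n{2h^2(S+n)}-\xi.$$

*Proof of Theorem 2:* Correctness follows by summing Lemma 9 over $h$.

Consider the first stage with $h\ge H$, so that $h\le2H$. With probability at least $1-\delta$, two things hold. First, every row estimate in Steps 1–3 has error at most $\xi$ times the span of the current vector. Second, Lemma 10 holds for every pair of rows taken from the last batch of Step 4 and the batch of Step 5.

Let $e_t$ be the span error after $t$ iterations of Step 1. As $\xi\le1/(4h)$ and $\operatorname{span}(v^\star)\le h$,
$$e_{t+1}\le\alpha e_t+2\xi(e_t+h)\le\Big(1-\frac1{2h}\Big)e_t+2\xi h.$$
Therefore
$$e_L\le he^{-L/(2h)}+4\xi h^2\le5\xi h^2.\tag{10}$$
It follows that $\operatorname{span}(v)\le3h$ and $\tau\le2e_L+4\xi\operatorname{span}(v)\le22\xi h^2$. The threshold for $\omega$ in Step 6 is thus at most $49L\xi h^2/\epsilon$.

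In Step 3, each multiplication contracts the span by a factor at most $\alpha+2\xi\le1-1/(2h)$. Hence $\operatorname{span}(Fz)\le Be^{-\lambda}\le\xi/S$.

The law $\rho$ is a mixture of rows from the last batch of Step 4, and overlap is concave in each argument. Consequently, $\omega\ge n/(2h^2(S+n))-\xi$. The stage therefore stops if
$$\frac n{S+n}>\frac{200h^5\lambda^{3/2}}{\epsilon\sqrt n}.$$
The left side is at least $\frac12\min\{1,n/S\}$, so our choice of $n$ ensures this.

Each stage has $3L+2$ sweeps, which gives the bounds on $R$ and $N$. Only a policy and a constant number of vectors are stored. For $b$-bit costs, their entries are rationals with $O(b+L\log n+\log B)$ bits. ∎

## VI. Conclusion

The logarithmic dependence on the number of states in [1] relies on knowing the ergodicity coefficient. Without that knowledge, and for fixed $\alpha_0$ and sufficiently many actions, sweep algorithms with the resources of ERVI need $\tilde\Theta((S/\epsilon)^{2/3})$ noise samples for $S^{-1/2}\le\epsilon\le1$.

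Our lower bound concerns the number of noise samples, that is, the largest sample used at any one pair. It does not bound the total number of simulator calls made by an algorithm that samples a few pairs heavily. The exact memory requirement at intermediate sample sizes and the best dependence on $H$ also remain open.

## Appendix I: Two Inequalities

*Proof of Lemma 8:* Put $x_I=\sqrt{P_I}-\sqrt{P_\emptyset}$. The hypothesis gives $\|x_{I\cup I'}\|^2=\|x_I-x_{I'}\|^2$ for disjoint $I,I'$.

Consider a partition of $[k]$ into an even number $t$ of parts. The sum of $\|x_I-x_{I'}\|^2$ over unordered pairs of parts is at most $t\sum_I\|x_I\|^2$. Each pair belongs to a uniformly random perfect matching with probability $1/(t-1)$. Merging along some matching therefore increases $\sum_I\|x_I\|^2$ by a factor at most $t/(t-1)$.

Start from the singletons and repeat. The total factor is less than $\prod_{j\ge1}(1-2^{-j})^{-1}<4$. ∎

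*Proof of Lemma 10:* Let $V,V'$ be independent binomial variables with $n$ trials and common mean $\mu$. Cauchy–Schwarz gives
$$\mu^4=(\mathbb EVV')^2\le\mathbb E\min\{V,V'\}\cdot\mathbb E[VV'(V+V')]\le2\mu^2(1+\mu)\,\mathbb E\min\{V,V'\}.$$
Thus $\mathbb E\min\{V,V'\}\ge\mu^2/(2+2\mu)$, which is an increasing convex function of $\mu$.

The two counts at state $s$ stochastically dominate such variables with $\mu=n\min\{p(s),q(s)\}$. These means average at least $n/(hS)$, so Jensen's inequality gives
$$\mathbb E\operatorname{ov}(\hat p,\hat q)\ge\frac n{2h^2(S+n)}.$$
Each of the $2n$ samples changes the overlap by at most $1/n$. McDiarmid's inequality completes the proof. ∎

## Appendix II: Stopping When All Samples Are Stored

*Proof of Proposition 4:* At stage $h=2,4,\dots$, take $\lambda$ as in Algorithm 1, and set
$$m=h\lambda,\qquad \sigma=\frac1{\lceil4hm\lambda/\epsilon\rceil},\qquad n=\frac{20m\lambda}{\sigma^2},\qquad \xi=\sqrt{\lambda/n}\le\sigma.$$
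Store one batch and form
$$\mathcal C=\{v:\operatorname{span}(\hat Tv-v)\le2\xi\operatorname{span}(v)\}.$$
If $\mathcal C$ is nonempty and has span diameter at most $\epsilon$, output any element. By (2), $v^\star\in\mathcal C$ except with probability $\delta/(2h)$, so the algorithm is correct.

It remains to show that, for $h\ge H$ and an independent simulator, all of $\mathcal C$ lies within $\epsilon/2$ of $v^\star$ with probability at least $1-\delta/2$.

Let $T^t,\hat T^t$ denote the operators with costs $tc$. Let $E_j$ be the set of vectors with entries in $\sigma\mathbb Z\cap[-2,2]$, at most $j$ of them nonzero. Then $|E_j|\le(5S/\sigma)^j\le e^{\lambda j}$. For $t\in\sigma\mathbb Z\cap[0,1]$, let $\mathcal Z_{j,t}$ contain the functions obtained from $0$ by at most $2m$ steps
$$z\mapsto T^tz+e,\qquad e\in E_j.$$
This set does not depend on the samples, and has at most $(2m+1)e^{2m\lambda j}$ elements.

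For a fixed $z$ of span at most $2$, call a state *bad* if $|\hat T^tz-T^tz|>\sigma$ there. States are bad independently, each with probability at most $2Ae^{-10m\lambda}$. More than $j/2$ states are therefore bad with probability at most $e^{-4m\lambda j}$. By a union bound, with probability at least $1-\delta/2$, every $z\in\mathcal Z_{j,t}$ of span at most $2$ has at most $\lfloor j/2\rfloor$ bad states. This holds simultaneously for all $t$ and $1\le j\le S$. Assume this event.

Take $v\in\mathcal C$ with $\min v=0$. Put $t_0=1/\max\{1,\operatorname{span}(v)\}$ and $\bar v=t_0v$. Round $t_0$ down to $t\in\sigma\mathbb Z$. Then
$$\operatorname{span}(\hat T^t\bar v-\bar v)\le3\sigma.$$
One step with a perturbation in $E_S$ takes $0$ to within $\sigma$ of $\bar v$ in span.

Suppose that $z$ is obtained in at most $m$ steps with perturbations in $E_j$, where $j\ge1$, and lies within $d$ of $\bar v$. Continue for $m$ more steps. At each one, round the errors at the bad states to get $e\in E_{\lfloor j/2\rfloor}$ with
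$$\|T^tz+e-\hat T^tz\|_\infty\le\sigma.$$
Since $\hat T^t$ is nonexpansive in span, each step increases the distance to $\bar v$ by at most $5\sigma$. Now apply these $m$ new steps starting from $0$ instead. This moves the endpoint by at most $2\alpha^m\le\sigma$. We have replaced $(j,d)$ by $(\lfloor j/2\rfloor,d+6m\sigma)$.

After at most $1+\log_2S$ repetitions, $j=0$. All distances remain below $m\lambda\sigma<1$, which justifies the bound of $2$ on the spans used above. The final function is the $m$th exact iterate of $T^t$ from $0$, and so lies within $\alpha^mh\le\sigma$ of $tv^\star$. Hence
$$\operatorname{span}(\bar v-t_0v^\star)\le2\sigma+h\sigma+6m\sigma(1+\log_2S)\le m\lambda\sigma\le\frac\epsilon{4h}.$$
Dividing by $t_0$ gives
$$\operatorname{span}(v-v^\star)\le\frac\epsilon{4h}\big(h+\operatorname{span}(v-v^\star)\big),$$
so $\operatorname{span}(v-v^\star)\le\epsilon/2$. Finally, $n=O(h^5\lambda^6/\epsilon^2)$ and each stage uses one sweep, which gives the stated resources. ∎
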